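\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P_2}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}

\title{Strongly Convex Mean Field Type Control Problems:\\ a Short Proof for the Bellman and Master Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short and self-contained proof of a theorem of Bensoussan, Tai and Yam: the value function of a mean field type control problem on $\R^n$ is the unique solution of its Bellman equation in their regularity class. The setting is theirs. The control is the drift, and the volatility is a constant, possibly degenerate, matrix. The costs have bounded, strongly continuous second derivatives and satisfy a semiconvexity condition that makes the objective strongly convex. After a rescaling of time, the optimal control is the zero of a strongly monotone map on a fixed Hilbert space, so its distance to any trial control is bounded by a residual. This inequality replaces the analysis of linearised forward-backward systems, and a one-step Taylor expansion replaces the mean field It\^o formula. Under their additional third-order assumptions, the same inequality gives a classical solution of the master equation, unique under explicit growth conditions, with no further smallness condition.
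\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and the Present Approach}

In a mean field type, or McKean--Vlasov, control problem, the cost depends on the law of the state. The value function is then a function of a probability measure, and dynamic programming leads to a Bellman equation in infinite dimensions. Bensoussan, Frehse and Yam \cite{BFY} derived the master equation by differentiating this equation in the measure; see also Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} and Carmona and Delarue \cite{CD}. The difficulty is to show that the value function has the derivatives which appear in the two equations.

One approach differentiates the forward-backward stochastic differential equations (FBSDEs) of the maximum principle with respect to their initial data. Buckdahn, Li, Peng and Rainer \cite{BLPR} developed this calculus for forward equations. Chassagneux, Crisan and Delarue \cite{CCD} treated coupled systems on short intervals and then extended the solution in time. Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ} and Bansil, M\'esz\'aros and Mou \cite{BMM} obtained such an extension under displacement monotonicity. Bensoussan, Graber and Yam \cite{BGY} worked in a Hilbert space of random variables, with a cost quadratic in the control. Bensoussan, Tai and Yam \cite{BTY} reached general costs, and more general dynamics are treated by Bensoussan, Huang, Tang and Yam \cite{BHTY} and Huang \cite{Hu}.

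A second approach passes to the limit in systems of finitely many particles; see Gangbo and M\'esz\'aros \cite{GM} without noise, and Liao and Mou \cite{LM} and Jackson and M\'esz\'aros \cite{JM} with nondegenerate noise. The parabolic method of Bensoussan, Huang and Yam \cite{BHY} also requires nondegenerate noise. Semiconvexity and semiconcavity estimates, as in de Feo, \'Swi\k{e}ch and Wessels \cite{FSW}, give a Lipschitz gradient, which is less than a classical solution requires.

Our aim is a short proof of the main results of \cite{BTY}, namely Theorem 5.1 on the Bellman equation and Proposition 5.4 on the master equation. (All references to \cite{BTY} are to its first arXiv version.) They are Theorems \ref{thm:bellman} and \ref{thm:master} below, and their hypotheses are listed in Section \ref{sec:ass}. We start, as \cite{BTY} does, from the strong convexity of the objective. Once $[t,T]$ is rescaled to $[0,1]$, the optimal control $u$ is the zero of a strongly monotone map $G$ on a space that does not depend on $t$. Hence
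\begin{equation}\label{eq:intro}
\|u-v\|\le c_0^{-1}\|G(v)\|\qquad\text{for every control }v.
\end{equation}
To differentiate $u$, it suffices to insert its expected first-order expansion as $v$. The argument then has three parts.
\begin{enumerate}
\item Inequality \eqref{eq:intro} gives the second derivative of the value function together with its continuity in the initial variable and in time (Lemma \ref{lem:ift}). This replaces the three convergence arguments for the Jacobian flow in \cite[Lemmas 3.12, 3.14 and Proposition 4.6]{BTY}.
\item One Taylor expansion (Lemma \ref{lem:step}) gives both existence and uniqueness for the Bellman equation. This replaces the It\^o formula of \cite[Theorem 2.2]{BTY}.
\item Inequality \eqref{eq:intro}, applied to a mixture of two populations, gives the second linear functional derivative by an explicit formula (Proposition \ref{prop:K}). This replaces the two linear FBSDEs of \cite[Section 5.2]{BTY}. Uniqueness for the master equation reduces to uniqueness for the Bellman equation, because every solution is automatically a linear functional derivative.
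\end{enumerate}
No result on FBSDEs or partial differential equations is used, and neither is weak compactness. Two hypotheses of \cite{BTY} turn out to be unnecessary (Remark \ref{rem:ass}). For the master equation, \cite{BTY} does not name a uniqueness class. We use the functions whose relevant derivatives are continuous and obey the growth bounds of Definition \ref{def:adm}, and we identify the additive constant in the solution.

The individual tools are known. Lifting to random variables is due to Lions. Lemma \ref{lem:lift} is standard \cite[Chapter 5]{CD}, and our proof of its first part follows the idea of Wu and Zhang \cite{WZ}. Lemma \ref{lem:ift} combines Zarantonello's contraction \cite{Z} with the usual proof of the implicit function theorem. The gradient formula and the constant $c_0$ in Lemma \ref{lem:G} come from \cite{BTY}. Buckdahn, Cannarsa and Quincampoix \cite{BCQ} used a Brownian time change to study regularity in time, and Gangbo, Munoz, Wu and Zhang \cite{GMWZ} combine time rescaling with the implicit function theorem on finite graphs. Freezing the flow of laws is common to \cite{BLPR,CCD,BTY}. Lemma \ref{lem:f} is a version of an observation in \cite{GMMZ}, and H\"ofer and Soner \cite{HS} mix two controls by a biased coin. The passage from the master equation back to the Bellman equation appears in \cite{BHY}, and our maximality argument for uniqueness is of the kind found in Brezis and Browder \cite{BB}. Our contribution is the proof assembled from these tools, each of which is proved here in the form needed.

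\subsection{Organisation of the Article}
Section 2 collects the calculus that we use. Section 3 formulates the control problem and turns it into a monotone equation. Section 4 establishes the regularity of the value function, and Section 5 treats the Bellman and master equations. The proofs not given in the text are in the Appendix.

\section{Calculus in Hilbert Spaces of Random Variables}
\subsection{Functionals of Measures and Their Derivatives}

Let $\cP$ be the space of probability measures on $\R^n$ with $|m|_2^2:=\int|x|^2dm<\infty$, under the Wasserstein metric $W_2$. We also use the metric $W_1\le W_2$. A bound holds \emph{locally in $m$} if its constant is uniform for $m$ in each compact subset of $\cP$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to whichever Hilbert space is in use.

Let $\cH=L^2(\Omega;\R^n)$, where the probability space $\Omega$ is atomless and $\cH$ is separable. Every convergent sequence in $\cP$ is the sequence of laws of a convergent sequence in $\cH$. A functional $\Phi$ on $\cP$ is identified with its lift $\Phi(X)=\Phi(\cL(X))$, whose gradient is denoted by $D_X\Phi$. Any two such probability spaces have isomorphic measure algebras \cite[\S41]{Ha}. The regularity of a lift therefore does not depend on $\Omega$, which we replace or enlarge freely. In particular, it may be tested on variables independent of a given noise. The space $\cH_m$ of \cite{BTY} is the $L^2$ space of $\mathbb P\otimes m$, and the measure written $X\otimes m$ there is our $\cL(X)$.

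A continuous function $\phi(m,x)$, with $|\phi|\le C(1+|x|^2)$ locally in $m$, is a \emph{linear functional derivative} of $\Phi$ if
\begin{equation}\label{eq:flat}
\Phi(m')-\Phi(m)=\int_0^1\!\!\int\phi(m_\theta,x)\,d(m'-m)(x)\,d\theta,\qquad m_\theta:=m+\theta(m'-m).
\end{equation}
A continuous function on an interval with a continuous right derivative is $C^1$. For continuous $\Phi$ it is thus enough to check, for all $m,m'$, that $\theta\mapsto\Phi(m_\theta)$ has right derivative $\int\phi(m,\cdot)\,d(m'-m)$ at $0$. Taking $m'=\delta_x$ shows that $\phi$ is unique up to a function of $m$. As in \cite{BTY}, $\frac{d\Phi}{d\nu}(m)(x)$ denotes the version with mean zero under $m$.

Let $g(\xi,m)$ be continuous, with a jointly continuous linear functional derivative $g'(\xi,m,x)$. Suppose that $|g|\le C(1+|\xi|^2)$ and $|g'|\le C(1+|\xi|^2)(1+|x|^2)$ locally in $m$. Differentiating at $\theta=0$ gives the product rule:
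\begin{equation}\label{eq:product}
\int g(\xi,m)\,dm(\xi)\quad\text{has the linear functional derivative}\quad g(x,m)+\int g'(\xi,m,x)\,dm(\xi).
\end{equation}

\begin{lem}\label{lem:lift}
\textup{(a)} If the lift of $\Phi$ is $C^1$, then $D_X\Phi(X)$ is $\sigma(X)$-measurable.

\textup{(b)} Let $\phi$ and $D_x\phi$ be continuous, with $|D_x\phi|\le C(1+|x|)$ locally in $m$. Then $\phi$ is a linear functional derivative of $\Phi$ if and only if the lift is $C^1$ with $D_X\Phi(X)=D_x\phi(\cL(X),X)$.
\end{lem}
The proof is in Section \ref{app:2}.

\subsection{Regular Maps and Implicit Functions}

A nonlinear superposition operator on $L^2$ is in general not Fr\'echet differentiable, so we use a weaker notion.

\begin{definition}
Let $G(p,\cdot)$ be a map between Hilbert spaces, with a parameter $p$ in a metric space. We call $G$ \emph{regular} if it is continuous in $(p,z)$, it has a G\^ateaux derivative $G'(p,z)$ in $z$ of uniformly bounded operator norm, and $(p,z)\mapsto G'(p,z)\zeta$ is continuous for each $\zeta$.
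\end{definition}

A regular map is Lipschitz in $z$. The chain rule therefore holds, and sums and compositions of regular maps are regular. By dominated convergence, a regular map $g$ induces a regular map $Z\mapsto g(p,Z(\cdot))$ on the $L^2$ space of any finite measure. Here $g$ may also depend measurably on the point of the measure space, provided that the bound on $g'$ is uniform and that $g(p,0)$ is uniformly bounded for $p$ in compact sets.

\begin{lem}[\bf Implicit Functions]\label{lem:ift}
Let $G(p,z,v)$ be regular in $(z,v)$, with $v$ and $G$ in the same Hilbert space. Suppose that $\langle G_v\alpha,\alpha\rangle\ge c_0\|\alpha\|^2$ everywhere, with $c_0>0$. Then $G(p,z,\cdot)$ has a unique zero $u(p,z)$, and
\begin{equation}\label{eq:res}
\|u(p,z)-v\|\le c_0^{-1}\|G(p,z,v)\|\qquad\text{for all }v.
\end{equation}
The operators $G_v^{-1}$ are bounded by $c_0^{-1}$ and strongly continuous in $(p,z,v)$. The map $u$ is regular, with $u'=-G_v^{-1}G_z$.
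\end{lem}
\begin{proof}
In $v$, the map $G$ is Lipschitz with some constant $C$, and $\langle G(v)-G(v'),v-v'\rangle\ge c_0\|v-v'\|^2$. So $v\mapsto v-c_0C^{-2}G(v)$ is a contraction. Its fixed point is $u$, and the choice $v'=u$ gives \eqref{eq:res}. The same argument for $\alpha\mapsto G_v\alpha-b$ shows that $G_v$ is invertible with $\|G_v^{-1}\|\le c_0^{-1}$. Strong continuity passes to the inverses by the identity
\begin{equation}\label{eq:inv}
A_1^{-1}-A^{-1}=A_1^{-1}(A-A_1)A^{-1}.
\end{equation}
Using \eqref{eq:res} at $(p',z')$ with $v=u(p,z)$ shows that $u$ is continuous. Finally, let $\alpha=-G_v^{-1}G_z\zeta$, evaluated at $(p,z,u(p,z))$. Then
\[
\|u(p,z+\e\zeta)-u(p,z)-\e\alpha\|\le c_0^{-1}\|G(p,z+\e\zeta,u(p,z)+\e\alpha)\|=o(\e).
\]
Hence $u'=-G_v^{-1}G_z$, which is bounded and strongly continuous.
\end{proof}

\subsection{The Diffusion Term}

Fix $T>0$ and $\eta\in\R^{n\times n}$, and put $\Delta^\eta_x=\frac12\operatorname{tr}(\eta\eta^\top D_x^2)$. Let $N$ be a standard Gaussian vector in $\R^n$, independent of $X$. For $\Phi$ on $\cP\times[0,T]$ and $t<T$, set
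\[
\mathcal A\Phi(X,t):=\lim_{\e\downarrow0}\frac{\Phi(X+\sqrt\e\,\eta N,t+\e)-\Phi(X,t+\e)}{\e}.
\]
Let $\mathcal C$ be the class of those $\Phi$ for which this limit always exists, $\Phi$ and $D_X\Phi$ are jointly continuous, and $\|D_X\Phi(X,t)\|\le C(1+\|X\|)$.

The regularity class of \cite[Theorem 5.1(b)]{BTY} is defined by the following properties, where $D_X^2$ is a G\^ateaux derivative.
\begin{itemize}
\item[(R1)] $|\Phi(X,t)|\le C(1+\|X\|^2)$.
\item[(R2)] $\|D_X\Phi(X,t)-D_X\Phi(X',t')\|\le C\big(\|X-X'\|+|t-t'|^{1/2}+\|X\|\,|t-t'|\big)$.
\item[(R3)] $\|D_X^2\Phi\|\le C$, and $D_X^2\Phi(X_j,t_j)\Psi_j\to D_X^2\Phi(X,t)\Psi$ if $X_j\to X$, $\Psi_j\to\Psi$ and $t_j\downarrow t$.
\item[(R4)] $|\Phi(X,t)-\Phi(X,t')|\le C(1+\|X\|^2)|t-t'|$.
\end{itemize}

\begin{lem}\label{lem:A}
\textup{(a)} If $\Phi$ is continuous and satisfies \textup{(R2)} and \textup{(R3)}, then $\Phi\in\mathcal C$ and $\mathcal A\Phi=\frac12\langle D_X^2\Phi\,\eta N,\eta N\rangle$.

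\textup{(b)} Let $\Phi$ be continuous, with a linear functional derivative $U(x,m,t)$ such that $D_xU$ and $D_x^2U$ are jointly continuous and
\begin{equation}\label{eq:Ugrowth}
|D_xU|\le C(1+|x|+|m|_2),\qquad|D_x^2U|\le C.
\end{equation}
Then $\Phi\in\mathcal C$ and $\mathcal A\Phi(m,t)=\int\Delta_x^\eta U(x,m,t)\,dm(x)$.
\end{lem}
The proof is in Section \ref{app:2}.

\section{Formulation and Characterisation of the Control Problem}
\subsection{Problem Formulation}

Let $w$ be a Wiener process in $\R^n$, and let $\mathcal W_t^s$ be generated by its increments on $[t,s]$. Let $X\in\cH$ be independent of $\mathcal W_t^T$. A control is a square-integrable process $v$ that is progressively measurable for $(\sigma(X)\vee\mathcal W_t^s)_{s\in[t,T]}$. Its state is
\[
Y(s)=X+\int_t^sv(s')\,ds'+\eta\big(w(s)-w(t)\big).
\]
With $L(Y,v):=\E\,l(Y,v)+F(Y)$, the value function is
\begin{equation}\label{eq:V}
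V(X,t)=\inf_v\Big\{\int_t^TL(Y(s),v(s))\,ds+\E\,h(Y(T))+F_T(Y(T))\Big\}.
\end{equation}
Here $l:\R^n\times\R^n\to\R$, $h:\R^n\to\R$ and $F,F_T:\cP\to\R$.

\subsection{Assumptions}\label{sec:ass}

The following three assumptions are in force throughout. The primed constants may have either sign.
\begin{itemize}
\item[\bf(A)] The functions $l$ and $h$ are $C^2$ with bounded second derivatives, and for all $y,\alpha\in\R^n$,
\[
l_{xx}y\cdot y+2\,l_{xv}\alpha\cdot y+l_{vv}\alpha\cdot\alpha\ge\lambda|\alpha|^2-c_l'|y|^2,\qquad h_{xx}y\cdot y\ge-c_h'|y|^2.
\]
\item[\bf(B)] The gradients $D_XF$ and $D_XF_T$ exist and are regular on $\cH$. As operators, $\|D_X^2F\|\le c$, $\|D_X^2F_T\|\le c_T$, $D_X^2F\ge-c'$ and $D_X^2F_T\ge-c_T'$.
\item[\bf(C)] $c_0:=\lambda-(c_h'+c_T')_+T-(c_l'+c')_+T^2/2>0$.
\end{itemize}
The next two assumptions are used only where stated.
\begin{itemize}
\item[\bf(D)] $F$ has a linear functional derivative $f(m,x)$ whose spatial derivatives $Df$ and $D^2f$ are jointly continuous. The same holds for $F_T$, with $f_T$.
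\item[\bf(E)] The third derivatives of $l$ and $h$, and $D^3f$, are bounded and jointly continuous. Each $f(\cdot,x)$ has a linear functional derivative $k(m,x,y)$. With $D_1,D_2$ denoting differentiation in $x,y$, the functions $D_1^ik$ and $D_1^iD_2k$ are jointly continuous for $i=1,2$, and
\[
|D_1^ik|\le C(1+|y|),\qquad|D_1^iD_2k|\le C.
\]
The same holds for $f_T$, with $k_T$.
\end{itemize}
Subtracting $f(m,0)$ from $f$ and $k(m,0,y)$ from $k$ changes none of these derivatives. We therefore take $f$, $k$, $f_T$ and $k_T$ to vanish at $x=0$.

\begin{rem}\label{rem:ass}
Assumptions (A)--(C) are among the hypotheses of \cite[Theorem 5.1]{BTY}. Assumption (D) is part of the standing conditions b(iii)--b(iv) there, and (E) is contained in Assumptions 5.1 and 5.2 there. We do not use the $L^1$-continuity condition B(v)(a). Nor do we use the further condition
\[
\lambda>(c_h'+c_T'+c_T)T+(c_l'+c'+c)T^2/2
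\]
of \cite[Proposition 5.4]{BTY}. When all primed constants vanish, that condition restricts $T$, whereas (C) does not.
\end{rem}

Let $H(x,p)=\min_v\{l(x,v)+v\cdot p\}$. Since $l_{vv}\ge\lambda>0$, the function $H$ is $C^1$. The minimiser $H_p(x,p)$ is the unique solution $v$ of $l_v(x,v)+p=0$, and it is Lipschitz in $(x,p)$.

\subsection{Differentiability and Convexity of the Rescaled Objective}

Put $\tau=T-t$ and $s=t+\tau r$. For $\tau>0$, the process $B_r=\tau^{-1/2}(w(t+\tau r)-w(t))$ is a Wiener process on $[0,1]$. This leads to the following formulation, which also makes sense for $\tau=0$.

Let $B$ be a Wiener process, let $\cG$ be any $\sigma$-algebra independent of $B$, and put $\mathcal F_r=\cG\vee\sigma(B_{r'}:r'\le r)$. Let $\cU$ be the Hilbert space of square-integrable, progressively measurable processes on $[0,1]$. For $X\in L^2(\cG)$ and $v\in\cU$, set
\[
Y=X+Iv+\sqrt\tau\,\eta B,\qquad(Iv)_r:=\tau\int_0^rv_{r'}\,dr'.
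\]
To treat the running and terminal costs together, define a measure on $[0,1]$ and an operator by
\[
\kappa:=\tau\,dr+\delta_1,\qquad(Sq)_r:=\E\Big[\int_{[r,1]}q\,d\kappa\,\Big|\,\mathcal F_r\Big],\qquad q\in L^2\big((dr+\delta_1)\otimes\mathbb P\big).
\]
Then $\sup_r\|(Sq)_r\|\le C\|q\|$, and $S$ is affine in $\tau$. \emph{Inside $S$ and under $\int d\kappa$, the symbols $l,F,f,k$ stand at $r=1$ for $h,F_T,f_T,k_T$.} The objective in \eqref{eq:V} becomes
\[
J(t,X,v)=\int\big[\E\,l(Y_r,v_r)+F(Y_r)\big]\,d\kappa(r).
\]
Define
\begin{equation}\label{eq:G}
Z:=S\big[l_x(Y,v)+D_XF(Y)\big],\qquad G(t,X,v):=l_v(Y,v)+Z.
\end{equation}

\begin{lem}\label{lem:G}
The functional $J$ is continuous, and it is $C^1$ in $(X,v)$ with $D_XJ=Z_0$ and $D_vJ=\tau G$. The maps $Z_0$ and $G$ are regular in $(X,v)$ with parameter $t\in[0,T]$, and $\langle G_v\alpha,\alpha\rangle\ge c_0\|\alpha\|^2$.
\end{lem}
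The proof is in Section \ref{app:3}.

\subsection{Condition of Optimality}

\begin{prop}[\bf The Optimal Control]\label{prop:u}
The zero $u=u(t,X)$ of $G(t,X,\cdot)$ minimises $J$, uniquely if $t<T$. It is regular in $X$ with parameter $t$, and $\|u_r\|\le C(1+\|X\|)$ for a.e.\ $r$. For every choice of $\cG$, the minimum equals $V(X,t)$. This value and the laws $\mu_r(m,t)$ of the optimal state depend only on $m=\cL(X)$ and $t$, and $\mu_r(m,t)$ is continuous in $(r,m,t)$.
\end{prop}
\begin{proof}
Lemma \ref{lem:ift} applies, and $J$ is convex in $v$, strictly so if $\tau>0$. Taking $v=0$ in \eqref{eq:res} gives $\|u\|\le C(1+\|X\|)$. The same bound follows for $\|Y_r\|$ and $\|Z_r\|$, and then for $u_r=H_p(Y_r,Z_r)$.

Consider the closed subspace of controls adapted to the filtration generated by $X$ and $B$. By Lemma \ref{lem:lift}(a) and the independence of $\cG$ and $B$, it is preserved by $G(t,X,\cdot)$. It is then preserved by the contraction in Lemma \ref{lem:ift}, so it contains $u$. Thus the minimum is $V(X,t)$. The controls in this subspace are nonanticipative functions of $(X,B)$, and the cost and the state laws of such a function depend only on $(m,t)$. Continuity of $\mu$ follows from that of $u$.
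\end{proof}

By martingale representation, the equation $G=0$ is the FBSDE of \cite{BTY}. We shall not need that form.

\section{Regularity of the Value Function and its Functional Derivatives}
\subsection{Growth and G\^ateaux Derivatives}

\begin{prop}[\bf Regularity of $V$]\label{prop:V}
The function $V$ is continuous, $D_XV$ is regular with parameter $t\in[0,T]$, and $V$ satisfies \textup{(R1)--(R3)}.
\end{prop}
\begin{proof}
Fix $B$ and an atomless $\cG$. Since $V(X,t)=J(t,X,u(t,X))$, the function $V$ is continuous and satisfies (R1). Since $D_vJ=0$ at $u$, the chain rule gives
\begin{equation}\label{eq:DV}
D_XV(X,t)=Z_0(t,X,u(t,X)).
\end{equation}
This is a composition of regular maps, which proves (R3) and the Lipschitz bound in $X$.

Put $\omega=|t-t'|^{1/2}+\|X\|\,|t-t'|$. Keep $X$ and $v=u(t,X)$ fixed, and change $t$ to $t'$. Each $Y_r$ changes by at most $C\omega$ in norm, and $S$ by at most $C|t-t'|$. Hence $G$ and $Z_0$ change by at most $C\omega$. By \eqref{eq:res}, $\|u(t',X)-u(t,X)\|\le C\omega$, and (R2) follows from \eqref{eq:DV}.
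\end{proof}

This is all the regularity needed for the Bellman equation on $\cH$. The rest of this section serves its form on $\cP$ and the master equation.

\subsection{First-order Linear Functional Derivative}

\begin{lem}\label{lem:f}
Under \textup{(D)}, we have $-c'\le D^2f\le c$ and $-c_T'\le D^2f_T\le c_T$ everywhere.
\end{lem}
\begin{proof}
Let $\cL(X)=m$, and let $A$ be an event of probability $\e$ independent of $X$. Composing the convex functional $F+\frac{c'}2\|\cdot\|^2$ with the affine map $x\mapsto x\one_A+X\one_{A^c}$ shows that
\[
x\longmapsto\e^{-1}\big[F(m+\e(\delta_x-m))-F(m)\big]+\tfrac{c'}2|x|^2
\]
is convex. Letting $\e\downarrow0$ gives $D^2f\ge-c'$. The other bounds are obtained in the same way.
\end{proof}

In particular, $D_XF(Y)=Df(\cL(Y),Y)$ by Lemma \ref{lem:lift}(b). Let $\cU_0$ be the control space for trivial $\cG$. For a continuous flow of measures $\nu=(\nu_r)$, an initial point $\xi\in\R^n$ and $v\in\cU_0$, define the \emph{frozen} objective and its rescaled gradient by
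\[
J^\nu(t,\xi,v)=\E\int\big[l(Y,v)+f(\nu,Y)\big]d\kappa,\qquad G^\nu(t,\xi,v)=l_v(Y,v)+S\big[l_x(Y,v)+Df(\nu,Y)\big].
\]
From now on, $X$ and $B$ live on the two factors of a product space $\Omega_0\times\Omega_1$. Then $\cU=L^2(\Omega_0;\cU_0)$, and
\begin{equation}\label{eq:fibre}
G(t,X,v)(\omega_0)=G^\nu\big(t,X(\omega_0),v(\omega_0)\big)\quad\text{for a.e. }\omega_0,\qquad\text{where }\nu_r=\cL(Y_r).
\end{equation}
Take $\nu=\mu(m,t)$. By Lemma \ref{lem:f}, the proof of Lemma \ref{lem:G} applies to $J^\mu$ and $G^\mu$, with $\E f(\mu_r,\cdot)$ in place of $F$ and with parameter $(m,t)$. So $G^\mu$ has a unique zero $u^\xi$, which is regular in $\xi$ with parameter $(m,t)$. Denote its state by $Y^\xi$, and put
\[
U_0(\xi,m,t):=J^\mu(t,\xi,u^\xi)=\min_{v\in\cU_0}J^\mu(t,\xi,v).
\]

\begin{prop}\label{prop:U}
Under \textup{(D)}, the functions $U_0$, $D_\xi U_0$ and $D_\xi^2U_0$ are jointly continuous and satisfy \eqref{eq:Ugrowth}, and $U_0$ is a linear functional derivative of $V$. If $\cL(X)=m$, then $u(t,X)=u^\xi|_{\xi=X}$.
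\end{prop}
\begin{proof}
As in \eqref{eq:DV}, $D_\xi U_0$ is the value $Z_0$ of the frozen problem at $u^\xi$, and so it is regular. This gives the continuity and the bound on $D_\xi^2U_0$. By \eqref{eq:fibre} and the uniqueness of the zero of $G^\mu$, we have $u(t,X)=u^\xi|_{\xi=X}$. Hence $D_XV(X,t)=D_\xi U_0(X,m,t)$. It follows that $|D_\xi U_0(\xi,m,t)|\le\|D_XV(X,t)\|+C\|\xi-X\|$, which completes \eqref{eq:Ugrowth}. Now apply Lemma \ref{lem:lift}(b).
\end{proof}

\subsection{Second-order Linear Functional Derivative}

Differentiating $u^\xi$ a second time produces products of first derivatives. A pathwise bound keeps these products in $L^2$.

\begin{lem}\label{lem:C2}
Under \textup{(D)} and \textup{(E)}, the processes $D_\xi Y^\xi$ and $D_\xi u^\xi$ are essentially bounded by a constant. The map $\xi\mapsto u^\xi\in\cU_0$ is $C^2$, and its second derivative is bounded and continuous in $(\xi,m,t)$.
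\end{lem}

\begin{prop}[\bf Differentiability of $U_0$ in the Measure]\label{prop:K}
Under \textup{(D)} and \textup{(E)}, $U_0(\xi,\cdot,t)$ has a linear functional derivative $K(\xi,m,t,x)$ such that $K$, $D_\xi K$ and $D_\xi^2K$ are jointly continuous. Locally in $m$,
\begin{equation}\label{eq:Kbound}
|K|\le C(1+|\xi|)(1+|x|),\qquad|D_\xi K|+|D_\xi^2K|\le C(1+|x|).
\end{equation}
\end{prop}
Both proofs are in Section \ref{app:4}, where $K$ is given by \eqref{eq:K}.

\section{Bellman and Master Equations}
\subsection{Optimality Principle and Bellman Equation}

We return to the original time scale and allow controls adapted to $\cG\vee\mathcal W_t^s$. For a function $\Phi$ and a control $v$, put
\[
M^\Phi(s):=\int_t^sL(Y(s'),v(s'))\,ds'+\Phi(Y(s),s).
\]
The continuations of a control given on $[t,s]$ are the controls of the problem started at $(Y(s),s)$, with $\cG\vee\mathcal W_t^s$ in place of $\cG$. By Proposition \ref{prop:u}, their least cost is $V(Y(s),s)$. This is the optimality principle:
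\begin{equation}\label{eq:dpp}
V(X,t)\le M^V(s),\qquad\text{with equality for the optimal control.}
\end{equation}
For $\Phi\in\mathcal C$, define
\[
\mathcal B\Phi(X,t):=\E\,H\big(X,D_X\Phi(X,t)\big)+F(X)+\mathcal A\Phi(X,t),\qquad\bar v(X,t):=H_p\big(X,D_X\Phi(X,t)\big).
\]
By Lemma \ref{lem:lift}(a), the process constantly equal to $\bar v(X,t)$ is a control.

\begin{lem}[\bf One-step Expansion]\label{lem:step}
Let $\Phi\in\mathcal C$ and $t<T$, and let $v$ be a control with $\operatorname{ess\,sup}_s\|v(s)\|<\infty$. As $\e\downarrow0$,
\[
M^\Phi(t+\e)\ge\Phi(X,t+\e)+\e\,\mathcal B\Phi(X,t)+o(\e),
\]
with equality if $v\equiv\bar v(X,t)$.
\end{lem}
\begin{proof}
We have $Y(t+\e)=X+\eta(w(t+\e)-w(t))+\int_t^{t+\e}v\,ds$, and the last term has norm $O(\e)$. The continuity of $D_X\Phi$ and the definition of $\mathcal A$ give
\[
\Phi(Y(t+\e),t+\e)=\Phi(X,t+\e)+\e\,\mathcal A\Phi(X,t)+\int_t^{t+\e}\langle D_X\Phi(X,t),v(s)\rangle\,ds+o(\e).
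\]
Since $L$ is Lipschitz on bounded sets, replacing $Y(s)$ by $X$ in the running cost makes an error $o(\e)$. Finally, $l(X,v)+v\cdot D_X\Phi\ge H(X,D_X\Phi)$, with equality at $v=\bar v$.
\end{proof}

\begin{thm}[\bf Bellman Equation]\label{thm:bellman}
Assume \textup{(A)--(C)}.
\begin{itemize}
\item[(a)] The value function satisfies \textup{(R1)--(R4)} and is $C^1$ in $t$. At every point it solves
\begin{equation}\label{eq:bellman}
\left\{\begin{aligned}
&\partial_t\Phi(X,t)+\E\,H\big(X,D_X\Phi(X,t)\big)+F(X)+\tfrac12\big\langle D_X^2\Phi(X,t)\,\eta N,\eta N\big\rangle=0,\\
&\Phi(X,T)=\E\,h(X)+F_T(X),
\end{aligned}\right.
\end{equation}
where $N$ is a standard Gaussian vector independent of $X$.
\item[(b)] It is the only solution of \eqref{eq:bellman} that satisfies \textup{(R1)--(R4)}, even if for each $X$ the equation is required only for a.e.\ $t$. More generally, it is the only $\Phi\in\mathcal C$ with this terminal value whose right time derivative equals $-\mathcal B\Phi$ for all $t<T$.
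\item[(c)] If \textup{(D)} also holds, then at every $(m,t)$,
\begin{equation}\label{eq:bellman2}
-\partial_tV(m,t)=\int\Big[H\Big(x,D_x\frac{dV}{d\nu}(m,t)(x)\Big)+\Delta_x^\eta\frac{dV}{d\nu}(m,t)(x)\Big]dm(x)+F(m).
\end{equation}
\end{itemize}
\end{thm}
The proof is in Section \ref{app:5}.

\subsection{Master Equation}

\begin{definition}\label{def:adm}
A function $U(x,m,t)$ is \emph{admissible} if $U$, $D_xU$, $D_x^2U$ and $D_\xi^i\frac{dU}{d\nu}(\xi,m,t)(x)$, for $i=0,1,2$, exist and are jointly continuous, if \eqref{eq:Ugrowth} holds, and if, locally in $m$,
\[
\Big|D_\xi^i\frac{dU}{d\nu}(\xi,m,t)(x)\Big|\le C(1+|\xi|)(1+|x|^2),\qquad i=1,2.
\]
\end{definition}
For admissible $U$, define the continuous functions
\begin{align*}
\mathcal E[U](m,t):={}&\int\big[H(\xi,D_\xi U(\xi,m,t))+\Delta_\xi^\eta U(\xi,m,t)\big]dm(\xi)+F(m),\\
\mathcal M[U](x,m,t):={}&H(x,D_xU(x,m,t))+\Delta_x^\eta U(x,m,t)+\frac{dF}{d\nu}(m)(x)\\
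&+\int\Big[H_p(\xi,D_\xi U(\xi,m,t))\cdot D_\xi\frac{dU}{d\nu}(\xi,m,t)(x)+\Delta_\xi^\eta\frac{dU}{d\nu}(\xi,m,t)(x)\Big]dm(\xi).
\end{align*}
The master equation of \cite{BTY} is
\begin{equation}\label{eq:master}
-\partial_tU=\mathcal M[U],\qquad U(x,m,T)=h(x)+\frac{dF_T}{d\nu}(m)(x).
\end{equation}
A \emph{classical solution} is an admissible function that is differentiable in $t$ and satisfies \eqref{eq:master} at every point.

\begin{thm}[\bf Master Equation]\label{thm:master}
Under \textup{(A)--(E)}, equation \eqref{eq:master} has exactly one classical solution. It is the following linear functional derivative of $V$:
\begin{equation}\label{eq:Ufinal}
U(x,m,t)=\frac{dV}{d\nu}(m,t)(x)+V(m,t)-F_T(m)-(T-t)F(m).
\end{equation}
\end{thm}
\begin{proof}
Let $U$ be any admissible function. Differentiating \eqref{eq:flat} in $\xi$ shows that $D_\xi^i\frac{dU}{d\nu}=\frac{d}{d\nu}D_\xi^iU$ for $i=1,2$. So $\mathcal M[U]$ depends only on $D_xU$, and the product rule \eqref{eq:product} shows that
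\begin{equation}\label{eq:key}
\mathcal M[U]\text{ is a linear functional derivative of }\mathcal E[U].
\end{equation}

\emph{Existence.} By Propositions \ref{prop:U} and \ref{prop:K}, $U_0$ is admissible. By \eqref{eq:bellman2}, $V=\int h\,dm+F_T+\int_t^T\mathcal E[U_0]\,ds$. Hence, by \eqref{eq:key},
\[
U:=h+\frac{dF_T}{d\nu}+\int_t^T\mathcal M[U_0]\,ds
\]
is a linear functional derivative of $V$. When we integrate it against $m$, all terms containing $\frac{d}{d\nu}$ vanish. This leaves $\int U\,dm=V-F_T-(T-t)F$, which is \eqref{eq:Ufinal}. In particular,
\[
U-U_0=V-F_T-(T-t)F-\int U_0\,dm
\]
is independent of $x$, and by \eqref{eq:product} it has a jointly continuous linear functional derivative. Thus $U$ is admissible, and $\mathcal M[U]=\mathcal M[U_0]=-\partial_tU$.

\emph{Uniqueness.} Let $U^*$ be a classical solution, and put $\Phi:=\int h\,dm+F_T+\int_t^T\mathcal E[U^*]\,ds$. By \eqref{eq:key} and \eqref{eq:master}, $U^*$ is a linear functional derivative of $\Phi$. Lemmas \ref{lem:lift}(b) and \ref{lem:A}(b) give $\Phi\in\mathcal C$ and $\mathcal B\Phi=\mathcal E[U^*]=-\partial_t\Phi$. By Theorem \ref{thm:bellman}(b), $\Phi=V$. Hence $D_xU^*=D_xU$, so $\mathcal M[U^*]=\mathcal M[U]$, and \eqref{eq:master} gives $U^*=U$.
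\end{proof}

\begin{rem}
The terms in \eqref{eq:Ufinal} that do not depend on $x$ only select a version of the derivative of $V$. Such a selection is necessary, since the terminal value in \eqref{eq:master} has mean $\int h\,dm$ under $m$.
\end{rem}

\section{Appendix}
\subsection{Proofs of Statements in Section 2}\label{app:2}

\subsubsection{Proof of Lemma \ref{lem:lift}}
(a) Let $X$ take finitely many values, and let $A,A'$ be subsets of one of its level sets with equal probability. For $e\in\R^n$, the variables $X+\e e\one_A$ and $X+\e e\one_{A'}$ have the same law. Hence $\E[\one_AD_X\Phi(X)]=\E[\one_{A'}D_X\Phi(X)]$. As $\Omega$ is atomless, $D_X\Phi(X)$ is a.s.\ constant on that level set. A general $X$ is a limit of simple functions of $X$, and $D_X\Phi$ is continuous.

(b) Suppose that \eqref{eq:flat} holds, and apply it with $m=\cL(X)$ and $m'=\cL(X+\e\Psi)$:
\[
\Phi(X+\e\Psi)-\Phi(X)=\int_0^1\E\big[\phi(m_\theta,X+\e\Psi)-\phi(m_\theta,X)\big]d\theta=\e\langle D_x\phi(m,X),\Psi\rangle+o(\e).
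\]
The gradient so obtained is continuous in $X$, by the growth bound.

Conversely, let $X,X'$ have laws $m,m'$, and let $A$ be an event of probability $\e$ independent of $(X,X')$. Put $X_\theta=X+\theta\one_A(X'-X)$, so that $\cL(X_1)=m_\e$. Then
\[
\Phi(m_\e)-\Phi(m)=\e\int_0^1\E\big[D_x\phi\big(\cL(X_\theta),X+\theta(X'-X)\big)\cdot(X'-X)\big]d\theta.
\]
As $\e\downarrow0$, we have $\cL(X_\theta)\to m$, and the integral tends to $\E[\phi(m,X')-\phi(m,X)]$. \qed

\subsubsection{Proof of Lemma \ref{lem:A}}
The conditions on $D_X\Phi$ follow from (R2) in case (a), and from Lemma \ref{lem:lift}(b) in case (b). It remains to compute the limit $\mathcal A\Phi$.

(a) By Lemma \ref{lem:lift}(a), $\langle D_X\Phi(X,t+\e),\eta N\rangle=0$. By Taylor's formula, the quotient defining $\mathcal A\Phi$ equals
\[
\int_0^1(1-\theta)\big\langle D_X^2\Phi(X+\theta\sqrt\e\,\eta N,t+\e)\,\eta N,\eta N\big\rangle\,d\theta.
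\]
It has the stated limit by (R3) and bounded convergence.

(b) By \eqref{eq:flat} with $m'=\cL(X+\sqrt\e\,\eta N)$, the quotient equals
\[
\e^{-1}\int_0^1\E\big[U(X+\sqrt\e\,\eta N,m_\theta,t+\e)-U(X,m_\theta,t+\e)\big]d\theta.
\]
Expand $U$ to second order in $x$. The first-order term has mean zero, and the rest tends to $\E\,\Delta_x^\eta U(X,m,t)$ by dominated convergence. \qed

\subsection{Proof of the Statement in Section 3}\label{app:3}

\subsubsection{Proof of Lemma \ref{lem:G}}
For $\alpha\in\cU$ and $\Psi\in L^2(\cG)$, Fubini's theorem and conditioning give
\[
\int\langle q_r,(I\alpha)_r\rangle\,d\kappa=\tau\langle Sq,\alpha\rangle,\qquad\int\langle q_r,\Psi\rangle\,d\kappa=\langle(Sq)_0,\Psi\rangle.
\]
With $q=l_x+D_XF$, these identities yield the two gradients of $J$. The maps $G$ and $Z_0$ are built from the affine map $(X,v)\mapsto(Y,v)$, the superposition operators of the gradients of $l,h,F,F_T$, and the operator $S$. Each of these is regular with parameter $t$.

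Let $y=I\alpha$, so that $\|y_r\|^2\le\tau^2r\|\alpha\|^2$. For $\tau>0$, the quantity $\tau\langle G_v\alpha,\alpha\rangle$ is the second derivative of $J$ in the direction $\alpha$. By (A)--(C), it is at least
\[
\tau\lambda\|\alpha\|^2-\tau(c_l'+c')\int_0^1\|y_r\|^2dr-(c_h'+c_T')\|y_1\|^2\ge\tau c_0\|\alpha\|^2.
\]
For $\tau=0$ we have $G_v=l_{vv}\ge\lambda\ge c_0$. \qed

\subsection{Proofs of Statements in Section 4}\label{app:4}

\subsubsection{Proof of Lemma \ref{lem:C2}}
The derivative of $G^\mu$ at $(\xi,u^\xi)$ is the operator
\[
\Lambda(e,\alpha)=l_{vx}y+l_{vv}\alpha+z,\qquad y=e+I\alpha,\qquad z=S\big[(l_{xx}+D^2f)y+l_{xv}\alpha\big],
\]
with coefficients evaluated along $(\mu,Y^\xi,u^\xi)$.

\medskip\noindent{\bf Step 1. Pathwise bound.}
Let $|e|=1$ and $\alpha=D_\xi u^\xi e$, so that $\Lambda(e,\alpha)=0$ and $y=D_\xi Y^\xi e$. Fix $r_0<1$ and $A\in\mathcal F_{r_0}$, and put $\hat\alpha=\one_A\one_{[r_0,1]}\alpha$ and $\zeta=\one_Ay_{r_0}$. On $[r_0,1]$ we have $\one_Ay=\zeta+I\hat\alpha$, and multiplication by $\one_A$ commutes with $S$. Therefore
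\[
\Lambda(0,\hat\alpha)=-l_{vx}\zeta-S\big[(l_{xx}+D^2f)\zeta\big]\qquad\text{on }[r_0,1].
\]
Pairing with $\hat\alpha$, which vanishes before $r_0$, gives $c_0\|\hat\alpha\|\le C\|\zeta\|$. By the definition of $z$, it follows that $\|\one_Az_{r_0}\|\le C\|\one_Ay_{r_0}\|$. Since $A\in\mathcal F_{r_0}$ is arbitrary, $|z_{r_0}|\le C|y_{r_0}|$ a.s. Now $\Lambda(e,\alpha)=0$ and $l_{vv}\ge\lambda$ give $|\alpha|\le C|y|$ a.e. Gr\"onwall's inequality for $y=e+I\alpha$ bounds $y$, and hence $\alpha$.

\medskip\noindent{\bf Step 2. Second derivative.}
By Step 1, the difference quotients of $(Y^\xi,u^\xi)$ in $\xi$ are uniformly essentially bounded, and we know that they converge in $L^2$. By (E), the difference quotients of the coefficients of $\Lambda$ are then uniformly bounded and converge in measure. Their limits are third derivatives of the data applied to $(D_\xi Y^\xi,D_\xi u^\xi)$. These limits are bounded, and they are continuous in measure with respect to $(\xi,m,t)$.

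Multiplication by uniformly bounded functions that converge in measure converges strongly on $L^2$. Hence $\Lambda$ is strongly differentiable in $\xi$, with a derivative that is bounded and strongly continuous in $(\xi,m,t)$. By \eqref{eq:inv}, the same holds for $\Lambda(0,\cdot)^{-1}$. The claim follows from $D_\xi u^\xi e=-\Lambda(0,\cdot)^{-1}\Lambda(e,0)$. \qed

\subsubsection{Proof of Proposition \ref{prop:K}}
Since $k(m,0,y)=0$, the functions $k(m,z,y)$ and $D_2k(m,z,y)$ are continuous, with $|k|\le C|z|(1+|y|)$ and $|D_2k|\le C|z|$. Differentiating \eqref{eq:flat} shows that $D_1k$ is a linear functional derivative of $Df$. It is Lipschitz in $y$, so
\begin{equation}\label{eq:W1}
|Df(\nu,z)-Df(\nu',z)|\le C\,W_1(\nu,\nu').
\end{equation}

\noindent{\bf Step 1. The candidate and its regularity.}
Let $\cL(X)=m$, with optimal control $u$, state $Y$ and laws $\mu$. Put $\mu_r^x=\cL(Y_r^x)$. By Proposition \ref{prop:U}, $\mu=\int\mu^x\,dm(x)$. With $G_v$ evaluated at $(t,X,u)$, define
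\begin{equation}\label{eq:K}
\begin{aligned}
\alpha^x&:=-G_v^{-1}S\Big[\int D_1k(\mu,Y,y)\,d\mu^x(y)\Big]\in\cU,\\
\varphi_r(z,x)&:=\int k(\mu_r,z,y)\,d\mu_r^x(y)+\E\big[D_2k(\mu_r,z,Y_r)\cdot(I\alpha^x)_r\big],\\
K(\xi,x)&:=\E\int\varphi_r(Y_r^\xi,x)\,d\kappa(r).
\end{aligned}
\end{equation}
Here $\alpha^x$ is the response of the population's control to mass added at $x$, and $\varphi$ is the resulting change in the frozen cost.

Locally in $m$ we have $\|Y_r^x\|\le C(1+|x|)$, and hence $\|\alpha^x\|\le C(1+|x|)$. By (E), $\varphi$ is $C^2$ in $z$, with $\varphi_r(0,x)=0$ and $|D_z\varphi|+|D_z^2\varphi|\le C(1+|x|)$. By Lemma \ref{lem:C2}, $K$ is $C^2$ in $\xi$, with
\[
D_\xi K=\E\int D_z\varphi\cdot D_\xi Y^\xi\,d\kappa,\qquad D_\xi^2K=\E\int\big[D_z^2\varphi\,(D_\xi Y^\xi,D_\xi Y^\xi)+D_z\varphi\cdot D_\xi^2Y^\xi\big]d\kappa.
\]
This gives \eqref{eq:Kbound}.

Let $(\xi,X,t,x)$ run through a convergent sequence. The argument of $S$ in \eqref{eq:K} stays bounded and converges in measure, and $G_v^{-1}$ converges strongly. So $\alpha^x$ converges in $\cU$. For each $r$, the functions $\varphi_r$, $D_z\varphi_r$ and $D_z^2\varphi_r$ then converge locally uniformly in $z$. By Lemma \ref{lem:C2} and dominated convergence, $K$, $D_\xi K$ and $D_\xi^2K$ converge. Thus they are continuous in $(\xi,X,t,x)$.

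\medskip\noindent{\bf Step 2. A trial control for a mixture.}
Fix $t$ and $m'$, and let $X'$ on $\Omega_0$ have law $m'$. Put $u'=u^\xi|_{\xi=X'}$, still for the frozen flow $\mu=\mu(m,t)$. Its state has laws $\mu'=\int\mu^x\,dm'(x)$. Put $\alpha=\int\alpha^x\,d(m'-m)(x)$, so that
\[
G_v\alpha=-Sb,\qquad b:=\int D_1k(\mu,Y,y)\,d(\mu'-\mu)(y).
\]
Adjoin to $\cG$ an event $A$ of probability $\e$, independent of everything else, and set
\[
(X_\e,v_\e):=(X',u')\ \text{ on }A,\qquad(X_\e,v_\e):=(X,u+\e\alpha)\ \text{ off }A.
\]
Then $\cL(X_\e)=m_\e$, and the corresponding state has laws
\[
\nu^\e=\rho^\e+\e(\mu'-\rho^\e),\qquad\text{where }\rho_r^\e:=\cL\big(Y_r+\e(I\alpha)_r\big).
\]
In particular, $W_1(\nu_r^\e,\mu_r)\le C\e$. We compute the residual $G(t,X_\e,v_\e)$ by \eqref{eq:fibre}.

On $A$, it equals $G^{\nu^\e}(t,X',u')-G^\mu(t,X',u')$, since the second term is zero. By \eqref{eq:W1} this is bounded by $C\e$, so it contributes $O(\e^{3/2})$ to the norm. Off $A$, the residual equals
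\[
G(t,X,u+\e\alpha)+S\big[Df(\nu^\e,Y+\e I\alpha)-Df(\rho^\e,Y+\e I\alpha)\big].
\]
The first term is $\e G_v\alpha+o(\e)$. By \eqref{eq:flat} for $Df$, the bracket divided by $\e$ is bounded and converges pointwise to $b$. The sum is therefore $\e(G_v\alpha+Sb)+o(\e)=o(\e)$.

By \eqref{eq:res}, $\|u(t,X_\e)-v_\e\|=o(\e)$. So the optimal laws $\mu^\e:=\mu(m_\e,t)$ satisfy
\begin{equation}\label{eq:close}
\sup_rW_2(\mu_r^\e,\nu_r^\e)=o(\e).
\end{equation}

\noindent{\bf Step 3. Identification.}
Let $g_r^\e(z)=\e^{-1}[f(\mu_r^\e,z)-f(\mu_r,z)]$. These functions vanish at $z=0$. By \eqref{eq:W1} and \eqref{eq:close}, they are Lipschitz uniformly in $r$ and small $\e$, and replacing $\mu^\e$ by $\nu^\e$ changes $g_r^\e(z)$ by $o(1)$. Since $\nu^\e-\mu=(\rho^\e-\mu)+\e(\mu'-\rho^\e)$, formula \eqref{eq:flat} gives
\begin{align*}
\lim_{\e\downarrow0}g_r^\e(z)&=\E\big[D_2k(\mu_r,z,Y_r)\cdot(I\alpha)_r\big]+\int k(\mu_r,z,y)\,d(\mu_r'-\mu_r)(y)\\
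&=\int\varphi_r(z,x)\,d(m'-m)(x).
\end{align*}
Let $Y^{\xi,\e}$ be the optimal state for the frozen flow $\mu^\e$. Testing each of the two frozen problems with the minimiser of the other gives
\[
\E\int g^\e(Y^{\xi,\e})\,d\kappa\le\frac{U_0(\xi,m_\e,t)-U_0(\xi,m,t)}{\e}\le\E\int g^\e(Y^\xi)\,d\kappa.
\]
As $Y^{\xi,\e}\to Y^\xi$ in $L^2$ and the $g^\e$ are uniformly Lipschitz, both bounds tend to $\int K(\xi,x)\,d(m'-m)(x)$.

Taking $m'=\delta_x$ and $m'=\delta_0$ shows that $K(\xi,x)-K(\xi,0)$ depends on $X$ only through $m$. By Step 1, this difference is a linear functional derivative with all the stated properties. \qed

\subsection{Proof of the Statement in Section 5}\label{app:5}

\subsubsection{Proof of Theorem \ref{thm:bellman}}

\noindent{\bf Part 1. Proof of (a) and (c).}
By Proposition \ref{prop:V} and Lemma \ref{lem:A}(a), $V\in\mathcal C$. Combine \eqref{eq:dpp} with Lemma \ref{lem:step}, first for the optimal control, which is bounded in $\cH$ by Proposition \ref{prop:u}, and then for the constant control $\bar v(X,t)$. The two resulting inequalities give
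\[
V(X,t)=V(X,t+\e)+\e\,\mathcal BV(X,t)+o(\e).
\]
By Lemma \ref{lem:A}(a) and the regularity of $D_XV$, the function $\mathcal BV(X,\cdot)$ is continuous up to $T$ and bounded by $C(1+\|X\|^2)$. Hence $V$ is $C^1$ in $t$, solves \eqref{eq:bellman} and satisfies (R4). Under (D), we may instead evaluate $\mathcal BV$ by Proposition \ref{prop:U} and Lemma \ref{lem:A}(b), which gives \eqref{eq:bellman2}.

\medskip\noindent{\bf Part 2. Proof of (b).}
A solution satisfying (R1)--(R4) lies in $\mathcal C$ by Lemma \ref{lem:A}(a). It is Lipschitz in $t$, and $\mathcal B\Phi(X,\cdot)$ is right-continuous. So its right time derivative exists and equals $-\mathcal B\Phi$ at every $t<T$. It therefore suffices to prove the more general claim.

Let $\Phi$ be as in that claim, fix $(X,t)$, and write $M=M^\Phi$. For any control bounded in $\cH$, Lemma \ref{lem:step} applied at $(Y(s),s)$ gives
\begin{equation}\label{eq:dini}
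M(s+\e)\ge M(s)+o(\e),\qquad\text{with equality if }v\equiv\bar v(Y(s),s)\text{ after }s.
\end{equation}
A continuous function with nonnegative lower right Dini derivative is nondecreasing. Taking the optimal control, we obtain $\Phi(X,t)=M(t)\le M(T)=V(X,t)$.

For the reverse inequality, fix $\delta>0$, and choose $C_1$ with $\|\bar v(X',s)\|\le C_1(1+\|X'\|)$ for all $(X',s)$. Call a control on an interval $[t,s]$ \emph{good} if
\[
M(s)\le M(t)+\delta(s-t)\qquad\text{and}\qquad\|v(s')\|\le C_1\Big(1+\sup_{[t,s']}\|Y\|\Big)\ \text{ for a.e. }s'\le s.
\]
Order the good controls by extension. The empty control is good. By Gr\"onwall's inequality, good controls are uniformly bounded in $\cH$. The union of a chain is therefore a control, and it is good by the continuity of $M$. By Zorn's lemma there is a maximal good control, on some interval $[t,s]$. If $s<T$, then \eqref{eq:dini} allows us to extend it for a short time by $\bar v(Y(s),s)$, which contradicts maximality. Hence $s=T$, and
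\[
V(X,t)\le M(T)\le\Phi(X,t)+\delta T.
\]
Letting $\delta\downarrow0$ gives $\Phi=V$. \qed

\end{document}
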